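# On the optimal loss function for high-dimensional ridge-regularized robust regression with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the choice of the losses $\rho_i$ and of $\tau$ in

$$\widehat\beta\in\operatorname{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho_i(Y_i-X_i'\beta)+\frac\tau2\|\beta\|^2,\qquad Y_i=X_i'\beta_0+\epsilon_i,$$

when $p/n\to\kappa\in(0,\infty)$. The predictors are standard Gaussian vectors multiplied by known scales, bounded above and below. The error density $f$ and the limit of $\|\beta_0\|$ are given. For an explicit choice, we prove that the global minimizer attains the smallest asymptotic risk available to any estimator, in the local minimax sense. The density need not be log-concave, symmetric or unimodal, and for heavy tails the loss is not convex. We assume a logarithmic moment, finite entropy, and a uniqueness condition that fails for at most countably many $\kappa$. We also need either a lower bound on $(\log f)''$, as for Cauchy errors, or a vanishing amount of smoothing of the loss. In addition, we optimize El Karoui's risk equations over convex losses and show that for heavy tails their optimum is strictly larger. The main tool is an integral inequality that holds without convexity.

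**Keywords** High-dimensional inference · Robust regression · Non-convex M-estimates · Elliptical predictors · Moreau envelope

**Mathematics Subject Classification** Primary 62J07; Secondary 62F35, 60F99

## 1 Introduction

When the number $p$ of predictors is fixed, the best loss for a regression M-estimator is known. Huber's variance formula [16] is minimized by $\rho=-\log f$, where $f$ is the error density, and no regular estimator does better. This does not depend on $-\log f$ being convex. It applies to Cauchy errors as it does to Gaussian ones.

When $p$ is proportional to $n$, maximum likelihood is no longer the best choice. Bean, Bickel, El Karoui and Yu [6] found the optimal convex loss for Gaussian predictors, no penalty and *log-concave* $f$. Up to normalization it is

$$\ell_v(x)=\sup_{w\in\mathbb R}\Big\{-\log f_v(w)-\frac{(w-x)^2}{2v}\Big\},\qquad f_v=f*\mathcal N(0,v),\tag{1}$$

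for a suitable $v>0$. Taheri, Pedarsani and Thrampoulidis [19] treated ridge regularization. Advani and Ganguli [2] argued that, under log-concavity, such estimators match the posterior mean.

Log-concave densities have exponential tails, so these results leave out the errors for which robust methods were invented. El Karoui [12] characterized the risk of convex ridge-regularized estimators for heavy-tailed errors and elliptical predictors. He presented this as a first step toward optimizing over the losses and $\tau$, and left that problem open [12, Sect. 2.3.4].

We solve it for Gaussian elliptical predictors. Our main result is that **log-concavity is not needed for the optimality of M-estimation**: the global minimizer for the loss (1) is asymptotically optimal among all estimators, even when that loss is not convex.

The formula is not new, and there are reasons to try it. A posterior mean in Gaussian noise is always the proximal map of some function [14]. Non-convex losses have accordingly been read off from Bayes-optimal message passing [4]. Such arguments produce a good stationary point. Similarly, Celentano, Fan, Lin and Mei [10] find a *local* minimizer of a TAP free energy near the posterior mean. The difficulty is to exclude lower values of the objective elsewhere.

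Vilucchio et al. [20] determine the global minimum of non-convex objectives when a lower bound from Gordon's inequality meets an upper bound from message passing. We borrow this two-sided plan. However, Gordon's bound can be strictly too small for the loss (1), as we show in Sect. 2.3.2. We replace it by an inequality, Theorem 2.4, which bounds the minimum from below by the entropy of the responses. For other work on non-convex M-estimation see [3, 17], and for replica calculations with heavy tails see [1].

We also solve the problem within the class of convex losses. The answer uses the monotone projection of the score, which Feng, Kao, Xu and Samworth [13] introduced for fixed $p$. A related gap between convex *penalties* and the Bayes risk was found by Celentano and Montanari [11].

## 2 Results

The paper has three statistical results:

1. we compute the risk of the global minimizer for the loss (1);
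2. we show that no estimator has a smaller risk;
3. we find the best convex loss and determine when it falls short.

### 2.1 Preliminaries and assumptions

Throughout, $Z$ is a standard normal variable independent of everything else. Let $\mathsf h(v)$ be the differential entropy of $f_v$, with $f_0=f$. Let $\psi_v=-(\log f_v)'$, and let $J(v)=\int\psi_v^2f_v$ be the Fisher information. The Moreau envelope of a function $\Lambda$ on a Euclidean space is

$$Q_c\Lambda(w)=\inf_x\Big\{\Lambda(x)+\frac{\|w-x\|^2}{2c}\Big\},\qquad Q_0\Lambda=\Lambda .$$

It satisfies $Q_cQ_{c'}=Q_{c+c'}$. We always assume the following.

- **A1** $p/n\to\kappa\in(0,\infty)$ and $\|\beta_0\|\to b\in(0,\infty)$.
- **A2** $X_i=\lambda_i\mathcal X_i$. The $\mathcal X_i$ are i.i.d. $\mathcal N(0,\mathrm{Id}_p)$. The $\lambda_i$ are i.i.d. in a compact subset of $(0,\infty)$ and are known.
- **A3** The $\epsilon_i$ are i.i.d. with density $f$, $\mathbf E\log(1+|\epsilon_1|)<\infty$ and $\mathsf h(0)>-\infty$. The three sequences are independent, and the laws of $\lambda_1$ and $\epsilon_1$ do not depend on $n$.

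We write $(\lambda,\epsilon)$ for a generic pair. Put $D(x)=\frac12(x-1-\log x)$ and

$$H(s)=\mathbf E\,\mathsf h(\lambda^2s),\qquad \mathcal P_a(s)=H(s)+\kappa D(s/a^2),\qquad V(a)=\min_{s>0}\mathcal P_a(s).\tag{2}$$

The function $H$ is increasing and bounded below, so the minimum is attained in $(0,a^2]$. Let $s_*$ be a global minimizer of $\mathcal P_b$. Two further conditions are used where stated.

- **U** The global minimizer $s_*$ is unique.
- **S** $f>0$, and $\log f(x)+Kx^2/2$ is convex for some $K$.

Condition **U** fails for at most countably many $\kappa$. Indeed, $V(b)$ is concave in $\kappa$, every minimizer $s$ gives a supergradient $D(s/b^2)$, and $D$ is injective on $(0,1]$.

*Example* Conditions **A3** and **S** hold for Cauchy, Student, logistic and normal errors, and for finite mixtures of these with arbitrary locations and scales.

### 2.2 Results and proof strategy

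#### 2.2.1 The optimal estimator

For $t\in[0,1/2]$, set

$$v_i=\lambda_i^2s_*,\qquad \rho_i=Q_{tv_i}\ell_{v_i},\qquad \tau=\kappa/b^2,\tag{3}$$

$$F_n(\beta)=\frac1n\sum_{i=1}^n\rho_i(Y_i-X_i'\beta)+\frac\tau2\|\beta\|^2 .$$

At $t=0$ the loss is exactly (1). We call $t$ *admissible* if $t>0$, or if $t=0$ and **S** holds. For admissible $t$, let $\widehat\beta_t$ be any measurable global minimizer of $F_n$.

**Theorem 2.1** *Assume **A1–A3** and **U**. Then*

$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \mathbf E\,\big|\,\|\widehat\beta_t-\beta_0\|^2-s_*\big|=0 .$$

*If **S** also holds, take $t=0$ and call the minimizer $\widehat\beta$. Then $\|\widehat\beta-\beta_0\|^2\to s_*$ in $L_1$. Moreover, any $\widetilde\beta$ with $F_n(\widetilde\beta)\le\min F_n+o_P(1)$ satisfies $\|\widetilde\beta-\beta_0\|^2\to s_*$ in probability.*

**Theorem 2.2** *Assume **A1–A3** and **U**. For every $\delta>0$,*

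$$\liminf_{n\to\infty}\ \inf_{T}\ \sup_{|\|\beta_0\|-b|\le\delta}\mathbf E\|T-\beta_0\|^2\ \ge\ s_*,$$

*where $T$ ranges over all measurable functions of $(Y_i,X_i,\lambda_i)_{i\le n}$. If **S** holds and $\beta_0\sim\mathcal N(0,b^2\mathrm{Id}_p/p)$, the distance from $\widehat\beta$ to the posterior mean tends to zero in $L_2$.*

The number $s_*$ is the value given by the formula of Barbier et al. [5] for the Bayes risk, and our proofs use their theorem. Our contribution is that the global minimizer of $F_n$ attains it.

#### 2.2.2 The best convex loss

Let $\rho_\lambda$ be closed convex losses, allowed to depend on the scale, and let $\tau>0$ be arbitrary. With $W=\epsilon+r\lambda Z$, the system of [12, Theorem 2.1] for $r=\lim\|\widehat\beta-\beta_0\|$ and an auxiliary constant $c$ is

$$\begin{aligned}\mathbf E\big[\operatorname{prox}(c\lambda^2\rho_\lambda)'(W)\big]&=1-\kappa+\tau c,\\ \kappa\,\mathbf E\big[\lambda^{-2}\big(W-\operatorname{prox}(c\lambda^2\rho_\lambda)(W)\big)^2\big]+\tau^2b^2c^2&=\kappa^2r^2 .\end{aligned}\tag{4}$$

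Here $\operatorname{prox}(c\rho)(w)$ is the minimizer in $Q_c\rho(w)$. The next result concerns this system, and so applies to an estimator whenever (4) is known to describe it.

Let $\psi_v^\uparrow$ be the projection of $\psi_v$ onto the nondecreasing functions in $L_2(f_v)$. Put $J^\uparrow(v)=\int(\psi_v^\uparrow)^2f_v$.

**Theorem 2.3** *Under **A1–A3**, the equation*

$$\mathbf E\big[\lambda^2s\,J^\uparrow(\lambda^2s)\big]=\kappa(1-s/b^2)\tag{5}$$

*has a unique root $s_{\rm cvx}>0$. Every solution of (4), for any convex losses and any $\tau>0$, has $r^2\ge s_{\rm cvx}$.*

*Take $\tau=\kappa/b^2$ and $v=\lambda^2s_{\rm cvx}$, and define $\rho_\lambda$ by (1) with a primitive of $\psi_v^\uparrow$ in place of $-\log f_v$. These losses are convex, and $r^2=c=s_{\rm cvx}$ solves (4).*

*Finally, $s_{\rm cvx}\ge s_*$, with equality if and only if $f_{\lambda^2s_*}$ is log-concave for almost every $\lambda$. The inequality is therefore strict whenever $|\epsilon|$ has no finite exponential moment.*

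#### 2.2.3 Organization of the proof

**First step.** We add the predictors one at a time and prove the following inequality (Appendix 3). Here $\mathcal X$ is the $n\times p$ matrix with rows $\mathcal X_i'$.

**Theorem 2.4** *Let $\Lambda:\mathbb R^n\to\mathbb R$ be continuous and bounded below. For all $n,p\ge1$ and $\gamma,c>0$,*

$$\mathbf E\int_{\mathbb R^n}\exp\Big(-\min_\beta\Big\{\Lambda(y-\mathcal X\beta)+\frac\gamma2\|\beta\|^2\Big\}\Big)dy\ \le\ e\sqrt p\;e^{pD(\gamma c/p)}\int_{\mathbb R^n}e^{-Q_c\Lambda}.$$

**Second step.** For our losses and a suitable $c$, the integrand on the right is a probability density. Gibbs' inequality then bounds the expected minimum from below by the entropy of $Y$. This works for every signal strength and every ridge parameter, with the losses held fixed. To state the result, define

$$m_n(u,\tau')=\min_\theta\Big\{\frac1n\sum_{i=1}^n\rho_i(\epsilon_i-X_i'\theta)+\frac{\tau'}2\|\theta+u\|^2\Big\},$$

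so that $\min F_n=m_n(\beta_0,\tau)$. Appendix 4 proves:

**Proposition 2.5** *Let $t$ be admissible, $\tau'>0$, and $u$ deterministic with $\|u\|\to a>0$. Then*

$$m_n(u,\tau')\ge V(a)-\kappa D\big((1-t)\tau's_*/\kappa\big)-o_P(1).$$

**Third step.** At $a=b$, $\tau'=\tau$ and $t=0$, this bound equals $H(s_*)$. Appendix 5 constructs a point that reaches it.

**Proposition 2.6** *For admissible $t$, $\min F_n\le H(s_*)+o_P(1)$.*

Neither proposition needs **U**. Since the lower bound is attained at $(b,\tau)$, its two derivatives there determine $\|\widehat\beta\|^2$ and $\beta_0'\widehat\beta$. This gives the risk (Appendix 6).

### 2.3 Discussion of assumptions and results

#### 2.3.1 The form of the optimum

The optimal $\tau$ depends neither on the errors nor on the predictor geometry. The geometry enters through $s_*$ and through $v_i=\lambda_i^2s_*$, so observations with longer predictors use a more heavily smoothed density.

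If $\log f$ is $L$-Lipschitz, so is $\log f_v$, and (1) gives $0\le\ell_v+\log f_v\le vL^2/2$. For Cauchy errors the optimal loss thus equals $2\log|x|+O(1)$ at infinity.

#### 2.3.2 Why Gaussian comparison is not enough

Take $\lambda=1$, $\kappa=3/4$ and $b=2$. Let $f$ be the equal mixture of $\mathcal N(\pm1,\sigma^2)$, and let $\sigma\to0$. Since $\mathcal P_b(\sigma^2)\to-\infty$, we have $s_*\to0$. With $A=\log2+\frac12\log(2\pi(\sigma^2+s_*))$, it follows that $H(s_*)=A+\frac12+o(1)$. By Propositions 2.5 and 2.6, this is the limit of $\min F_n$.

Gordon's auxiliary problem replaces the relation $R=\epsilon-\mathcal X\theta$ between residuals and parameters by the constraint $\|\epsilon-R-\|\theta\|h\|\le-g'\theta$. Here $g\in\mathbb R^p$ and $h\in\mathbb R^n$ are standard Gaussian. The choice $\theta=-g/\|g\|$, $R=\operatorname{sign}(\epsilon-h)$ is feasible with probability tending to one, because $\mathbf E(|1+Z|-1)^2\approx0.667<\kappa$.

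By (1), $\ell_{s_*}(\pm1)\le A$. The limiting value at this point is therefore at most $A+\tau(b^2+1)/2=A+15/32$. For small $\sigma$, Gordon's bound is strictly below the true minimum.

#### 2.3.3 Limitations and possible extensions

We treat $f$ and $b$ as known, as in the optimization problem of [12]. If $\lambda$ takes finitely many values, all the $\lambda_i$ can be recovered from $\|X_i\|/\sqrt p$ with probability tending to one.

Unlike [12], we need Gaussian $\mathcal X_i$, but we place no condition on the direction of $\beta_0$. Our identification of the risk perturbs $\tau$ in both directions, so it does not cover $\tau=0$.

We make no claim about computation. The function $\mathcal P_b$ may have several local minima, and efficient algorithms are then not always expected to reach $s_*$ [5]. Theorem 2.1 holds in that case too.

## 3 Conclusion

For the predictors considered here, and under **A1–A3** and **U**, an M-estimator attains the optimal risk whether or not the errors are log-concave. For heavy-tailed errors, no convex loss described by (4) does so. Theorem 2.4 makes no use of the particular loss, and may help with other non-convex regression problems.

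## Appendix 1: Results used in the proof

From now on $s=s_*$ unless stated otherwise, and $I(\cdot\,;\cdot)$ denotes mutual information.

**Gaussian smoothing.** Under **A3**, $\mathsf h(v)$ is finite. The functions $\mathsf h$ and $J$ are smooth on $(0,\infty)$, and

$$\mathsf h'(v)=J(v)/2,\qquad J'(v)=-\int(\psi_v')^2f_v .$$

These are the I-MMSE identity and the formula for the derivative of the MMSE; neither needs a finite variance [15, 21]. The conditions $\mathcal P_b'(s)=0$ and $\mathcal P_b''(s)\ge0$ therefore read

$$\mathbf E\big[\lambda^2\psi_{\lambda^2s}(W)^2\big]=\kappa\Big(\frac1s-\frac1{b^2}\Big),\qquad \mathbf E\big[\lambda^4\psi'_{\lambda^2s}(W)^2\big]\le\frac\kappa{s^2},\tag{6}$$

where $W=\epsilon+\lambda\sqrt sZ$.

**Mutual information.** We use the Gaussian-prior, discrete-output case of [5, Theorem 1 and its mutual information form].

Let $\beta_0\sim\mathcal N(0,a^2\mathrm{Id}_p/p)$, and let $A_i$ be i.i.d. random vectors independent of $(\beta_0,\mathcal X)$. Let $\varphi$ take finitely many values in $\mathbb N$, with $\varphi(\cdot,A_1)$ almost everywhere continuous. If $O_i=\varphi(\mathcal X_i'\beta_0,A_i)$, then

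$$\frac1nI(\beta_0;O\mid\mathcal X)\to\inf_{0<x\le a^2}\Big\{I\big(Z;\varphi(\sqrt{a^2-x}\,Z'+\sqrt xZ,A_1)\mid Z'\big)+\kappa D(x/a^2)\Big\},\tag{7}$$

where $Z'$ is another independent standard normal variable.

We also use the state evolution theorem of [7], stated in Appendix 5.

## Appendix 2: Properties of the loss

Write $M_v=-\log f_v$ and $\eta_v(w)=w-v\psi_v(w)=\mathbf E[\epsilon\mid\epsilon+\sqrt vZ=w]$.

**Lemma 3.1** *For all $v>0$ and $w$, we have $\psi_v'\le1/v$,*

$$\ell_v(\eta_v(w))=M_v(w)-v\psi_v(w)^2/2,\qquad\text{and}\qquad Q_v\ell_v=M_v .$$

*Proof* Up to a constant, $w^2/(2v)-M_v(w)$ is a log-Laplace transform, so it is convex. This gives $\psi_v'\le1/v$. The function maximized in (1) is thus concave in $w$, with derivative $(x-\eta_v(w))/v$. The first identity follows. By (1), $\ell_v(x)+(w-x)^2/(2v)\ge M_v(w)$ for all $x$, and we have just seen that equality holds at $x=\eta_v(w)$. □

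In particular $\ell_{v_i}\ge\rho_i\ge M_{v_i}\ge\frac12\log(2\pi v_i)$. Fix a constant $C_0$ such that $\bar\rho_i=\rho_i+C_0\ge0$ for all $i$.

**Lemma 3.2** *For admissible $t$, the functions $\sqrt{\bar\rho_i}$ are Lipschitz with a common deterministic constant, and $\mathbf E\bar\rho_1(\epsilon_1)<\infty$.*

*Proof* We first show that $\rho_i(x)-K'x^2/2$ is concave for some constant $K'$. For $t>0$ this holds as soon as $K'\ge1/(tv_i)$, by the definition of the envelope.

For $t=0$, assume **S** and set

$$B(x)=\frac12\log(2\pi v)+\inf_\nu\int\Big(\log\nu(z)-\log f(x+z)+\frac{z^2}{2v}\Big)\nu(z)\,dz .$$

The infimum is over densities with mean zero, finite variance and finite entropy. By **S**, $B(x)-Kx^2/2$ is an infimum of concave functions.

The Gibbs variational principle gives $B(x)+(w-x)^2/(2v)\ge M_v(w)$. Equality holds at $x=\eta_v(w)$, on taking for $\nu$ the centered conditional law of $\epsilon$ given $\epsilon+\sqrt vZ=w$. By Lemma 3.1, $B=\ell_v$ on the range of $\eta_v$. This range is $\mathbb R$ because $f$ has full support, which proves the concavity claim.

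Consequently, for each $x$ there is $d$ such that $0\le\bar\rho_i(x+z)\le\bar\rho_i(x)+dz+K'z^2/2$ for all $z$. This forces $d^2\le2K'\bar\rho_i(x)$, and hence

$$\sqrt{\bar\rho_i(x+z)}\le\sqrt{\bar\rho_i(x)}+\sqrt{K'/2}\,|z| .$$

Finally, let $R=\eta_{v_1}(\epsilon_1+\sqrt{v_1}Z)$. Lemma 3.1 and (6) give

$$\mathbf E\rho_1(R)\le H(s)-\frac\kappa2\Big(1-\frac s{b^2}\Big).\tag{8}$$

Since $\mathbf E(R-\epsilon_1)^2\le\mathbf Ev_1$, the Lipschitz bound shows that $\bar\rho_1(\epsilon_1)$ is integrable. □

## Appendix 3: Adding one predictor at a time

The argument is modeled on the classical derivation of the Steiner–Kubota formula from Cauchy's projection formula [18]. Its key step remains valid, as an inequality, without convexity. Differentiating integrals of $e^{-Q_u\Lambda}$ in $u$ is a device familiar from [8].

*Proof of Theorem 2.4* Let $g_1,\dots,g_p$ be the columns of $\mathcal X$. Define $\Lambda_0=\Lambda$ and

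$$\Lambda_{j+1}(y)=\min_{x\in\mathbb R}\{\Lambda_j(y-xg_{j+1})+\gamma x^2/2\}.$$

Put $\phi_{j,u}=\exp(-Q_u\Lambda_j)$ and $\mathcal W_j(u)=\mathbf E\int\phi_{j,u}\in[0,\infty]$. We must bound $\mathcal W_p(0)$ in terms of $\mathcal W_0(c)$.

The function $\phi=\phi_{j,u}$ is positive, bounded, and locally Lipschitz in $(y,u)\in\mathbb R^n\times(0,\infty)$. At a point of differentiability, a minimizer $z$ in $Q_u\Lambda_j(y)$ gives $\nabla Q_u\Lambda_j=(y-z)/u$ and $\partial_uQ_u\Lambda_j=-\|y-z\|^2/(2u^2)$. Thus, almost everywhere,

$$\|\nabla\phi\|^2=2\phi\,\partial_u\phi .\tag{9}$$

Infimal convolutions commute, so

$$\phi_{j+1,u}(y)=\sup_x\ \phi(y-xg_{j+1})\,e^{-\gamma x^2/2}.$$

A nonnegative function on $\mathbb R$ that vanishes at $\pm\infty$ has supremum at most half its total variation. We apply this in $x$, integrate over $y$ and translate $y$, obtaining

$$\int\phi_{j+1,u}\le\frac12\iint\big|g_{j+1}'\nabla\phi(y)+\gamma x\phi(y)\big|\,e^{-\gamma x^2/2}\,dx\,dy .$$

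The column $g_{j+1}$ is independent of $\phi$. The weight in $x$ is $\sqrt{2\pi/\gamma}$ times the $\mathcal N(0,1/\gamma)$ density. Under these two Gaussian laws, the expression inside the absolute value is centered normal with variance $\|\nabla\phi\|^2+\gamma\phi^2$. Hence

$$\mathbf E_{g_{j+1}}\int\phi_{j+1,u}\le\int\sqrt{\phi^2+\|\nabla\phi\|^2/\gamma}\,.$$

Fix $a>0$ and put $\mu=\gamma(1+a^2)/2$. By (9) and the arithmetic-geometric mean inequality, the last integrand satisfies

$$\sqrt{\phi\,(\phi+2\partial_u\phi/\gamma)}\le\frac{a\phi}2+\frac{\phi+2\partial_u\phi/\gamma}{2a}=\frac{e^{-\mu u}}{a\gamma}\,\partial_u\big(e^{\mu u}\phi\big).$$

All these terms are nonnegative. Multiplying by $a\gamma e^{\mu u}$ and using Tonelli's theorem, we get for every $u_0>0$

$$a\gamma\int_0^{u_0}e^{\mu u}\mathcal W_{j+1}(u)\,du\le e^{\mu u_0}\mathcal W_j(u_0).$$

We iterate this $p$ times and use $e^{\mu u}\mathcal W_p(u)\ge\mathcal W_p(0)$. The result is

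$$\frac{(a\gamma c)^p}{p!}\,\mathcal W_p(0)\le e^{\mu c}\,\mathcal W_0(c).$$

Let $\xi=\gamma c/p$ and choose $a=\xi^{-1/2}$. Then $a\gamma c=p\sqrt\xi$ and $\mu c=p(1+\xi)/2$. The bound $p!\le e\sqrt p\,(p/e)^p$ completes the proof. □

## Appendix 4: The lower bound on the objective

Let $\mathcal E_n(a)$ be the differential entropy of $Y$ given $(X_i,\lambda_i)_{i\le n}$ when $\beta_0\sim\mathcal N(0,a^2\mathrm{Id}_p/p)$. It lies between $n\mathsf h(0)$ and $nH(a^2)$.

**Lemma 3.3** *For every $a>0$, $\liminf\mathcal E_n(a)/n\ge V(a)$.*

*Proof* Take nested finite partitions of $\mathbb R^2$ into rectangles that together generate the Borel sets. Let $O_i^{(k)}$ be the index of the cell of the $k$th partition containing

$$(Y_i/\lambda_i,\lambda_i)=(\mathcal X_i'\beta_0+\epsilon_i/\lambda_i,\lambda_i).$$

The $\lambda_i$ are independent of $(\beta_0,\mathcal X)$. By data processing,

$$\mathcal E_n(a)-n\mathsf h(0)=I\big(\beta_0;(Y_i,\lambda_i)_{i\le n}\mid\mathcal X\big)\ge I(\beta_0;O^{(k)}\mid\mathcal X).$$

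Formula (7) applies to the right side with $A_i=(\lambda_i,\epsilon_i)$. Call $i_k(x)$ the scalar mutual information that appears in it. The functions $i_k$ are continuous and nonnegative. As $k\to\infty$ they increase to the unquantized information $H(x)-\mathsf h(0)$.

By Dini's theorem, the convergence is uniform on compact subsets of $(0,a^2]$. Since $D(x/a^2)\to\infty$ as $x\to0$, the infima in (7) converge to $V(a)-\mathsf h(0)$. □

**Lemma 3.4** *Let $t$ be admissible, $u$ deterministic with $\|u\|\to a>0$, and $\widetilde u\sim\mathcal N(0,a^2\mathrm{Id}_p/p)$ independent of the data. Then*

$$\mathbf E\,|m_n(u,\tau')-\mathbf Em_n(u,\tau')|\to0,\qquad \mathbf Em_n(\widetilde u,\tau')-\mathbf Em_n(u,\tau')\to0 .$$

*Proof* Write $N=n(m_n(u,\tau')+C_0)$ as a minimum involving the nonnegative losses $\bar\rho_i$. Let $N_{(i)}$ be the same minimum with the $i$th loss omitted, and let $\theta_{(i)}$ attain it. By Lemma 3.2,

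$$0\le N-N_{(i)}\le\bar\rho_i(\epsilon_i-X_i'\theta_{(i)})\le2\bar\rho_i(\epsilon_i)+C(\mathcal X_i'\theta_{(i)})^2 .$$

Comparison with $\theta=0$ gives $\|\theta_{(i)}\|^2\le C\big(1+n^{-1}\sum_{j\ne i}\bar\rho_j(\epsilon_j)\big)$. Also, $\mathcal X_i$ is independent of $\theta_{(i)}$. The variables $N-N_{(i)}$ are therefore uniformly integrable in $i$ and $n$.

Let $\mathcal F_i$ be generated by the first $i$ observations. The $i$th martingale difference of $N$ is

$$\mathbf E[N-N_{(i)}\mid\mathcal F_i]-\mathbf E[N-N_{(i)}\mid\mathcal F_{i-1}].$$

These differences are uniformly integrable, so their average tends to zero in $L_1$. This proves the first claim.

By rotation invariance, the law of $m_n(u,\tau')$ depends only on $\|u\|$. We may thus replace $\widetilde u$ by $\|\widetilde u\|u/\|u\|$, whose $L_2$ distance from $u$ tends to zero. The map $u\mapsto\sqrt{m_n(u,\tau')+C_0}$ is an infimum of $\sqrt{\tau'/2}$-Lipschitz functions. Its value at $u$ is bounded in $L_2$, again by comparison with $\theta=0$. The second claim follows from the Cauchy–Schwarz inequality. □

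*Proof of Proposition 2.5* Let

$$\Phi(y)=\min_\beta\Big\{\sum_i\rho_i(y_i-X_i'\beta)+n\tau'\|\beta\|^2/2\Big\},\qquad c=(1-t)s .$$

By Lemma 3.1, $Q_{\lambda_i^2c}\rho_i=Q_{v_i}\ell_{v_i}=-\log f_{v_i}$. Condition on the $\lambda_i$, and apply Theorem 2.4 to $\Lambda(z)=\sum_i\rho_i(\lambda_iz_i)$ with $\gamma=n\tau'$. The substitution $y_i=\lambda_iz_i$ has the same Jacobian on both sides, and each $f_{v_i}$ integrates to one. Hence

$$\mathbf E\int e^{-\Phi}\le e\sqrt p\,\exp\big(pD(n\tau'c/p)\big).$$

Now draw $\beta_0=\widetilde u$ as in Lemma 3.4, so that $\Phi(Y)=nm_n(\widetilde u,\tau')$. Given the design, $e^{-\Phi}/\int e^{-\Phi}$ is a probability density. The inequalities of Gibbs and Jensen give

$$\frac{\mathcal E_n(a)}n\le\mathbf Em_n(\widetilde u,\tau')+\kappa D\big((1-t)\tau's/\kappa\big)+o(1).\tag{10}$$

Lemmas 3.3 and 3.4 finish the proof. □

## Appendix 5: The upper bound on the objective

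We only need a point with a small objective value, so its construction may use $\beta_0$. We start message passing at its fixed point and follow Bolthausen's convergence argument [9].

*Proof of Proposition 2.6*

**a. A Lipschitz approximation.** Let $g(\lambda,\epsilon,z)=\lambda\psi_{\lambda^2s}(\epsilon+\lambda z)$, and take expectations with $z\sim\mathcal N(0,s)$. By (6),

$$\mathbf Eg^2=\kappa(1/s-1/b^2)>0,\qquad \mathbf E(\partial_zg)^2\le\kappa/s^2 .$$

Define $G$ by requiring that $\partial_zG$ be $\partial_zg$ clipped to $[-L,L]$, and that $G$ and $g$ have the same conditional mean given $(\lambda,\epsilon)$. Then $\mathbf E(\partial_zG)^2\le\kappa/s^2$. The Gaussian Poincaré inequality shows that $G\to g$ in $L_2$ as $L\to\infty$. For large $L$, define $\alpha>0$ by

$$s^2\,\mathbf EG^2/\kappa+\alpha^2b^2=s .$$

Then $\alpha\to s/b^2$ as $L\to\infty$.

**b. State evolution.** For $z\in\mathbb R^n$, write $G(z)=(G(\lambda_i,\epsilon_i,z_i))_{i\le n}$. Let $d_n=\sum_i\mathbf E_Z\,\partial_zG(\lambda_i,\epsilon_i,\sqrt sZ)$. Start from $\theta^0=-\sqrt s\,\beta_0/b$ and $z^0=-\mathcal X\theta^0$, and iterate

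$$\theta^{k+1}=\frac sp\big(\mathcal X'G(z^k)+d_n\theta^k\big)-\alpha\beta_0,\qquad z^{k+1}=-\mathcal X\theta^{k+1}+sG(z^k).\tag{11}$$

For $q\in[0,s]$, let $(U,U')$ be centered Gaussian with variances $s$ and covariance $q$, independent of $(\lambda,\epsilon)$. Set

$$T(q)=\alpha^2b^2+\frac{s^2}\kappa\,\mathbf E\big[G(\lambda,\epsilon,U)\,G(\lambda,\epsilon,U')\big],\qquad q_0=\alpha b\sqrt s,\quad q_{k+1}=T(q_k).$$

Conditionally on the $(\lambda_i,\epsilon_i)$, (11) is the iteration of [7, Theorem 1]. Its matrix is $-\mathcal X/\sqrt n$, and its maps are $G$ and $x\mapsto-(ns/p)x-\alpha\sqrt n\beta_0$. These maps are uniformly Lipschitz. Their normalized Gaussian inner products converge, by the law of large numbers and **A1**.

For each fixed $k$, that theorem gives the following limits in probability:

$$\|\theta^{k+1}\|^2\to s,\qquad\beta_0'\theta^{k+1}\to-\alpha b^2,$$

$$\frac1n\sum_i\zeta(\lambda_i,\epsilon_i,z_i^k,z_i^{k+1})^2\to\mathbf E\,\zeta(\lambda,\epsilon,U,U')^2 .\tag{12}$$

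In (12), $(U,U')$ has covariance $q_k$, and $\zeta$ is any square-integrable function that is uniformly Lipschitz in its last two arguments.

**c. Convergence of $q_k$.** The Hermite expansion of $G$ shows that $T$ is a power series with nonnegative coefficients. Moreover,

$$T(0)>0,\qquad T(s)=s,\qquad T'(s-)=s^2\,\mathbf E(\partial_zG)^2/\kappa\le1 .$$

Thus $T(q)-q$ is nonincreasing on $[0,s]$. If it vanished at some $q<s$, it would vanish on an interval, and by analyticity at $0$. This is impossible, so $T(q)>q$ on $[0,s)$ and $q_k\uparrow s$.

**d. The value of the objective.** At $\beta=\beta_0+\theta^{k+1}$, the $i$th residual is $\epsilon_i+\lambda_i\big(z_i^{k+1}-sG(z^k)_i\big)$. By Lemma 3.2, we may apply (12) to $\sqrt{\bar\rho_i}$ evaluated at this residual. Therefore

$$F_n(\beta_0+\theta^{k+1})\to\mathbf E\rho_1\big(\epsilon_1+\lambda_1U'-\lambda_1sG(\lambda_1,\epsilon_1,U)\big)+\frac\tau2(s-2\alpha b^2+b^2).$$

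Let $k\to\infty$ and then $L\to\infty$. The $L_2$ distance between the argument of $\rho_1$ and $\eta_{v_1}(\epsilon_1+\lambda_1U)$ tends to zero. By Lemma 3.2 and (8), the right side tends to a limit no larger than

$$H(s)-\frac\kappa2\Big(1-\frac s{b^2}\Big)+\frac\tau2(b^2-s)=H(s).\qquad\square$$

## Appendix 6: Last steps of the proof

*Proof of Theorem 2.1* For $a$ near $b$, the minimizers of $\mathcal P_a$ stay in a compact subset of $(0,\infty)$. By **U**, they tend to $s$ as $a\to b$. Hence $V$ is differentiable at $b$, with $V'(b)=\kappa(b^2-s)/b^3$.

Put $\Omega(a,\tau')=V(a)-\kappa D(\tau's/\kappa)$. At the point $(b,\tau)$,

$$\Omega=H(s),\qquad\partial_{\tau'}\Omega=(b^2-s)/2,\qquad b\,\partial_a\Omega=\tau(b^2-s).\tag{13}$$

Near this point, the bound of Proposition 2.5 is at least $\Omega(a,\tau')-Ct$, with $C$ independent of $t\in[0,1/2]$.

Suppose $F_n(\widetilde\beta)\le\min F_n+o_P(1)$. By Proposition 2.6, $F_n(\widetilde\beta)\le\Omega(b,\tau)+o_P(1)$. Fix a small $\delta$ of either sign. Using $\theta=\widetilde\beta-\beta_0$ as a trial point in $m_n(\beta_0,\tau+\delta)$ and in $m_n((1+\delta)\beta_0,\tau)$ gives

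$$\tfrac12\delta\|\widetilde\beta\|^2\ge\Omega(b,\tau+\delta)-\Omega(b,\tau)-Ct-o_P(1),$$

$$\tau\delta\,\beta_0'\widetilde\beta+\tfrac12\tau\delta^2b^2\ge\Omega((1+\delta)b,\tau)-\Omega(b,\tau)-Ct-o_P(1).$$

We use both signs of $\delta$, together with (13). For small $\delta>0$, this yields

$$\big|\|\widetilde\beta\|^2-(b^2-s)\big|+\big|\beta_0'\widetilde\beta-(b^2-s)\big|\le\omega(\delta)+C't/\delta+o_P(1),$$

where $\omega$ is deterministic and $\omega(\delta)\to0$ as $\delta\to0$. Since $(b^2-s)-2(b^2-s)+b^2=s$,

$$\big|\|\widetilde\beta-\beta_0\|^2-s\big|\le2\omega(\delta)+2C't/\delta+o_P(1).$$

If $t=0$, let $\delta\to0$. If $t>0$, take $\delta=\sqrt t$. For an exact minimizer, comparison with $\beta_0$ gives

$$\|\widehat\beta_t\|^2\le\|\beta_0\|^2+\frac2{n\tau}\sum_i\bar\rho_i(\epsilon_i).\tag{14}$$

The right side is uniformly integrable for each fixed $t$, so the bounds also hold in $L_1$. □

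*Proof of Theorem 2.2* Let $\beta_0\sim\mathcal N(0,b^2\mathrm{Id}_p/p)$, and let $r_n^2$ be the Bayes risk. Combine (10) with Lemma 3.4 and Proposition 2.6, and then let $t\downarrow0$. This gives $\limsup\mathcal E_n(b)/n\le V(b)$.

Fix $x>0$ and introduce an extra observation $\Gamma=\beta_0+g/\sqrt{px}$, where $g$ is an independent standard Gaussian vector. Given $\Gamma$, the prior is a known translate of $\mathcal N(0,a^2\mathrm{Id}_p/p)$, with $a^{-2}=b^{-2}+x$. Conditionally on the design, we therefore have

$$I(\beta_0;\Gamma)=p\log(b/a),\qquad I(Y;\Gamma)=\mathcal E_n(b)-\mathcal E_n(a).$$

By the chain rule, the difference of these quantities is $I(\beta_0;\Gamma\mid Y)$. The capacity bound for a Gaussian channel shows that it is at most $pxr_n^2/2$. With Lemma 3.3,

$$\liminf r_n^2\ge\frac2{\kappa x}\big[\kappa\log(b/a)+V(a)-V(b)\big].$$

As $x\to0$, the right side tends to $b^2-b^3V'(b)/\kappa=s$.

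For the minimax bound, we may project $T$ onto the ball of radius $b+\delta$. The event $|\|\beta_0\|-b|>\delta$ then contributes $o(1)$ to its Bayes risk, which proves the bound.

Under **S**, Theorem 2.1 applies to every sequence with $\|\beta_0\|\to b$. With (14), this shows that the Bayes risk of $\widehat\beta$ tends to $s$. Its excess over $r_n^2$ is the mean squared distance from $\widehat\beta$ to the posterior mean, which therefore tends to zero. □

## Appendix 7: Convex losses

*Proof of Theorem 2.3* In this proof $s$ is a free variable.

**a. The root.** Let $\mathsf F_v$ be the distribution function of $f_v$, and let $\chi_v=f_v\circ\mathsf F_v^{-1}$ on $(0,1)$. This function vanishes at both ends, and $\chi_v'=-\psi_v\circ\mathsf F_v^{-1}$. The variational formula for projection onto a cone and an integration by parts give

$$vJ^\uparrow(v)=\sup_k\Big\{2\int\sqrt v\,\chi_v\,dk-\int_0^1k^2\Big\},$$

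where $k$ ranges over bounded nondecreasing functions. By the heat equation and Lemma 3.1,

$$\partial_v\chi_v=-\tfrac12\chi_v\cdot(\psi_v'\circ\mathsf F_v^{-1})\ge-\chi_v/(2v).$$

Hence $\sqrt v\chi_v$ is nondecreasing in $v$, and so is $vJ^\uparrow(v)$.

The map $v\mapsto\chi_v'$ is pointwise continuous and has continuous $L_2$ norm. It is thus continuous in $L_2(0,1)$, so $J^\uparrow$ is continuous. Since $J$ decreases and $\mathsf h(0)>-\infty$, we also have $vJ^\uparrow(v)\le\int_0^vJ\to0$ as $v\to0$.

The left side of (5) is therefore continuous and nondecreasing, with limit $0$ at $0$. The right side decreases strictly from $\kappa$ and vanishes at $b^2$. There is exactly one root.

**b. The lower bound.** Let $(r,c)$ solve (4). We have $r>0$, since $r=0$ would force $c=0$ and then $\kappa=0$. Put $s=r^2$, $\alpha=\tau c/\kappa$ and $G_\lambda=\mathrm{Id}-\operatorname{prox}(c\lambda^2\rho_\lambda)$. The function $G_\lambda$ is nondecreasing and Lipschitz, and (4) reads

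$$\mathbf EG_\lambda'(W)=\kappa(1-\alpha),\qquad\mathbf E\big[G_\lambda(W)^2/\lambda^2\big]=\kappa(s-\alpha^2b^2).$$

Every nondecreasing Lipschitz $g\in L_2(f_v)$ satisfies $J^\uparrow(v)\ge\int(2g'-g^2)f_v$. Taking $v=\lambda^2s$ and $g=G_\lambda/v$ yields

$$\mathbf E\big[\lambda^2sJ^\uparrow(\lambda^2s)\big]\ge\kappa\Big(1-2\alpha+\frac{\alpha^2b^2}s\Big)\ge\kappa\Big(1-\frac s{b^2}\Big).$$

By part a, $s\ge s_{\rm cvx}$.

**c. Attainment.** As in [13], $-\psi_v^\uparrow\circ\mathsf F_v^{-1}$ is the derivative of the least concave majorant of $\chi_v$. So $\psi_v^\uparrow$ equals $\psi_v$ at the contact points and is constant on each complementary interval. It follows that $\psi_v^\uparrow$ is Lipschitz, with derivative in $[0,1/v]$.

Let $M^\uparrow$ be a primitive of $\psi_v^\uparrow$. The proposed loss is

$$\rho(x)=\sup_z\{M^\uparrow(x+z)-z^2/(2v)\},$$

which is closed and convex. The proof of Lemma 3.1 gives $\operatorname{prox}(v\rho)=\mathrm{Id}-v\psi_v^\uparrow$. Also,

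$$\int(\psi_v^\uparrow)'f_v=\int\psi_v^\uparrow\psi_vf_v=J^\uparrow(v).$$

With $r^2=c=s_{\rm cvx}$ and $\tau=\kappa/b^2$, both equations of (4) reduce to (5).

**d. Comparison with $s_*$.** By (6), $s_*$ solves (5) with $J$ in place of $J^\uparrow$. Since $J^\uparrow\le J$, part a gives $s_*\le s_{\rm cvx}$. Equality holds exactly when $\psi_{\lambda^2s_*}$ is nondecreasing for almost every $\lambda$, that is, when $f_{\lambda^2s_*}$ is log-concave. In that case $f_{\lambda^2s_*}$ has exponential tails, so $|\epsilon|$ has a finite exponential moment. □
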